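# Efficient Estimation of Network Causal Effects with Graph Machine Learning, without Focal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study direct and peer effects in a partially linear model on one observed network, with confounding learned by black-box machine learning. Khatami et al. (2024) obtained asymptotic normality at rate $\sqrt{n_f}$, where $n_f$ is the size of a focal set of units with disjoint neighborhoods. We construct an estimator that uses all $n$ units. It trains on the same network without discarding neighbors, and it needs neither a degree bound nor a stable learner. Under a Lindeberg-type condition linking the adjacency eigenvalues to the learning errors, its rates are $\sqrt n$ for the direct effect and the square root of the number of edges for the peer effect. With homoskedastic noise it attains the efficiency bound. We prove that no procedure can guarantee efficiency when the condition fails. We also determine the structure-agnostic minimax rates of both effects on every graph.

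**Keywords:** Causal Inference · Interference · Double Machine Learning · Semiparametric Efficiency · Minimax Rates

## 1 Introduction

This paper asks how precisely causal effects can be learned from a single social network. A vaccine, an advertisement or a savings program acts both on its recipient and on the recipient's contacts. In observational data, separating these effects requires adjusting for the characteristics of entire neighborhoods, a task for which graph machine learning is well suited.

Two obstacles arise when such learners are used for inference. First, a training outcome contains the treatments of its neighbors, so splitting the units does not make the fitted model independent of the evaluation data. Second, the adjacency matrix can amplify errors in the fitted models.

Khatami et al. (2024) restrict double machine learning (DML) to a *focal set* of $n_f$ units with disjoint neighborhoods. Their main theorem states $\sqrt{n_f}$-asymptotic normality for maximum degree below $\sqrt n$. This restriction is expensive. A $d$-regular graph has $n_f\le n/d$, and $n_f=1$ if every two units share a neighbor. Their remainder bounds also absorb the operator norm of the adjacency matrix into a constant, although that norm grows with the degree. We remove the focal set and identify exactly when amplification can be overcome.

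**Contributions.**

1. We give a cross-fitting scheme that uses the whole network with black-box learners. We prove rates, asymptotic normality and consistency of the variance estimator (Theorem 5.2). On a $d$-regular graph, the attainable benchmark variances are smaller than the focal-set ones by a factor of at least $d$.
2. We give a necessary and sufficient condition for efficient estimation, and our estimator is efficient whenever it holds (Theorem 5.3).
3. We find the minimax rates on every graph, given nuisance estimates of known accuracy (Theorem 5.4).

Section 2 reviews earlier work. Section 3 sets up the model, Section 4 describes the estimator, and Section 5 states the results. Section 6 applies them to families of networks, and Section 7 concludes. Proofs follow the references.

## 2 Related Works

Work on machine learning under interference handles dependence in two main ways. The first removes dependent observations from training. Emmenegger et al. (2025) do this for the direct effect and obtain root-$n$ inference when the dependency graph has maximum degree $o(n^{1/4})$. In experiments with known assignment probabilities, Yu, Zhao and Liu (2026) use neighborhood-excluded cross-fitting and allow growing degrees. Sullivan, Mukherjee and Ghassami (2026) retain more training outcomes by reserving only part of the randomization.

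The second keeps the observations and restricts the learner or the dependence. Cao and Leung (2025) avoid cross-fitting by requiring stability under resampling of neighborhoods. They also report that exclusion can leave almost no training data at average degree eight. Balkus, Laith and Hejazi (2026) give dependence conditions under which ordinary folds remain valid. Several of these papers allow nonlinear outcome models, which we do not. Within the partially linear model, we use neither exclusion nor stability, and every pair of outcomes may be dependent.

Spectral modification of instruments is an established idea. Li and Wager (2022) remove leading principal components when estimating indirect effects. The closest work is Borusyak, Hull and Munro (2026). For a known assignment law, they find the recentered instrument minimizing worst-case approximate variance, and their answer involves Schatten norms, including the nuclear norm. Here the assignment law is estimated, which creates bias, and the lower bounds cover all estimators. Frobenius-norm rates appear in the parametric analysis of Hayes and Levin (2024).

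Our notion of optimality is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023); see Jin, Mackey and Syrgkanis (2025) for partially linear models without interference. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine it by separating a learner's approximation and stochastic errors. We assume only a bound on the total error.

We borrow three further tools. Rounding a pilot estimate is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). Adding noise to limit dependence on reused data comes from adaptive data analysis (Dwork et al., 2015). The head–tail expression in our minimax rate is an interpolation functional of Holmstedt (1970).

## 3 Causal Inference and Networks

Vectors are bold and matrices are mostly script. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product.

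### 3.1 Formal Setup and Assumptions

Let $\mathcal A$ be the adjacency matrix of a simple undirected graph on $n$ units with at least one edge. Order its eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, with orthonormal eigenvectors $\mathbf q_k$. Put $F=\|\mathcal A\|_F$, so that $F^2$ is twice the number of edges.

We condition throughout on the graph and the covariates. The constant-effect model of Khatami et al. (2024) is then
$$
\mathbf T=\mathbf m+\mathbf v,\qquad 
\mathbf Y=\theta_0\mathbf T+\alpha_0\mathcal A\mathbf T+\mathbf g+\boldsymbol\epsilon. \tag{1}
$$
Here $m_i$ and $g_i$ are unknown functions of the covariates of unit $i$ and its neighbors. We treat $\mathbf m$ and $\mathbf g$ as arbitrary fixed vectors. Every such pair is possible when the units have distinct covariates.

**Estimand.** The average direct effect is $\theta_0$ and the average peer effect is $\alpha_0$. We use the scaled coordinates
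$$
\mathbf u=(\sqrt n\,\theta,\;F\alpha),\qquad \mathcal D_1=\mathcal I/\sqrt n,\qquad \mathcal D_2=\mathcal A/F,\qquad \mathcal D(\mathbf u)=u_1\mathcal D_1+u_2\mathcal D_2 .
$$
Thus $\mathcal D(\mathbf u)=\theta\mathcal I+\alpha\mathcal A$, and $\mathcal D_1,\mathcal D_2$ are orthonormal in the trace inner product.

**Assumptions.** Fix constants $0<c<1$ and $C\ge3$.

- **A.1 Exogeneity.** The pairs $(v_i,\epsilon_i)$ are mutually independent, $\mathbb Ev_i=0$, and $\mathbb E[\epsilon_i\mid v_i]=0$.
- **A.2 Moments.** $\mathbb Ev_i^2\ge c$, $\mathbb E[\epsilon_i^2\mid v_i]\ge c$, $\mathbb Ev_i^4\le C$, and $\mathbb E[\epsilon_i^4\mid v_i]\le C$.

Treatments may be binary or continuous. The model is *homoskedastic* if $\mathbb Ev_i^2=\sigma_T^2$ and $\mathbb E[\epsilon_i^2\mid v_i]=\sigma_Y^2$ for all $i$.

Equation (1) gives $\mathbf Y-\mathbb E\mathbf Y=\mathcal D(\mathbf u_0)\mathbf v+\boldsymbol\epsilon$. Suppose the noise is homoskedastic and Gaussian, and both $\mathbf m$ and $\mathbb E\mathbf Y$ are known. The inverse Fisher information for $(\theta,\alpha)$ is then
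$$
\frac{\sigma_Y^2}{\sigma_T^2}\operatorname{diag}\Big(\frac1n,\frac1{F^2}\Big). \tag{2}
$$
This is our efficiency benchmark. If only focal outcomes are used, $n$ is replaced by $n_f$, and $F^2$ by the sum of the focal degrees, which is at most $n$.

## 4 Method

**Treatment model and instruments.** Let $\hat{\mathbf m}$ be any estimate computed from the treatments, covariates and graph, and put $\hat{\mathbf v}=\mathbf T-\hat{\mathbf m}$. For a nonrandom cutoff $\lambda$, define
$$
\mathcal H=\sum_{|\lambda_k|\le\lambda}\lambda_k\mathbf q_k\mathbf q_k^\top,\qquad \mathcal M_1=\mathcal I/\sqrt n,\qquad \mathcal M_2=\mathcal H/F,
$$
$$
\hat{\mathcal J}=\begin{pmatrix}\|\mathcal M_1\hat{\mathbf v}\|^2&0\\ \hat{\mathbf v}^\top\mathcal M_2\mathcal M_1\hat{\mathbf v}&\|\mathcal M_2\hat{\mathbf v}\|^2\end{pmatrix}.
$$
The cutoff limits the amplification of learning errors.

**Outcome model.** Fix a partition of the units into folds $I_1,\dots,I_K$, with no restriction on edges between folds. A learner $\mathsf L_k$ takes a label vector, reads only its entries outside $I_k$, and returns predictions for all $n$ units. It may use all covariates, the graph and independent internal randomness. A graph neural network is one example.

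Draw $\boldsymbol\xi\sim\mathcal N(0,\mathcal I)$ independently of everything else. For a trial value $\mathbf u$ and a noise level $\tau\ge1$, form the residuals
$$
\hat{\mathbf e}_k=\mathbf Y-\mathcal D(\mathbf u)\mathbf T-\tau\,\mathsf L_k\Big(\frac{\mathbf Y-\mathcal D(\mathbf u)\mathbf T}{\tau}+\boldsymbol\xi\Big).
$$
Define scores and an update by
$$
\hat\psi_{jr}=\hat v_j(\mathcal M_r\hat{\mathbf e}_k)_j\quad(j\in I_k,\ r=1,2),\qquad 
\mathbf U(\mathbf u,\tau)=\mathbf u+\hat{\mathcal J}^{-1}\sum_{j=1}^n\hat{\boldsymbol\psi}_j. \tag{3}
$$

Treatment noise from $I_k$ enters the training labels only through $\mathcal D(\mathbf u_0-\mathbf u)\mathbf v/\tau$. The artificial noise masks this term when $\tau$ is comparable to the current error. The update then reduces the error, which allows us to reduce $\tau$.

**Putting Everything Together.** Choose a mesh $R\ge1$ and set $\bar\tau=2^{\lceil2\log_2n\rceil}$.

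1. Start from $\mathbf u=\mathbf 0$.
2. For $\tau=\bar\tau,\bar\tau/2,\dots,2$, replace $\mathbf u$ by a nearest point to $\mathbf U(\mathbf u,\tau)$ in the lattice $(R\tau/2)\mathbb Z^2$.
3. Return $\hat{\mathbf u}=(\sqrt n\,\hat\theta,F\hat\alpha)=\mathbf U(\mathbf u,1)$. With the scores from this last update, return
$$
\hat{\mathcal V}=\hat{\mathcal J}^{-1}\Big(\sum_j\hat{\boldsymbol\psi}_j\hat{\boldsymbol\psi}_j^\top\Big)\hat{\mathcal J}^{-\top}.
$$

If $\hat{\mathcal J}$ is singular, return zero. The procedure makes $O(K\log n)$ calls to the learner.

## 5 Theory

Let $\delta_m$ and $\delta_g$ be root-mean-square learning errors, and write
$$
a=\sqrt n\,\delta_m,\qquad b=\sqrt n\,\delta_g,\qquad N=ab,\qquad \rho_1=\frac N{\sqrt n},\qquad \rho_2=\frac{N\|\mathcal H\|}{F}.
$$
We consider any sequence of networks and models with $n\to\infty$.

**Assumption 5.1 (Regularity Conditions).** The number $K$ is fixed, $R\to\infty$, $|\theta_0|,|\alpha_0|\le n$, and $\delta_m,\delta_g\in[(\log n)^2/\sqrt n,\,1]$. Moreover:

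1. $P(\|\hat{\mathbf m}-\mathbf m\|>a)\to0$.
2. For every $k$, every $\tau\ge1$ and every nonrandom $\mathbf x\in[-R,R]^2$, the signal $\mathbf f=\mathbf g/\tau+\mathcal D(\mathbf x)\mathbf m$ satisfies
$$
P\big(\|\mathsf L_k(\mathbf f+\boldsymbol\epsilon/\tau+\boldsymbol\xi)-\mathbf f\|>b\big)\le\Delta_n .
$$
3. One of the following holds:
   - (a) $\Delta_n\le(\log n)^{-3}$ and $R^2=o(\log\log n)$;
   - (b) $\Delta_n\le e^{-cb^2}$, $\max_i\mathbb Ee^{v_i^2/C}\le2$, and $R=o(\min(a,b))$.

Condition 2 is an ordinary risk bound for regression with a fixed signal and *independent* noise. It assumes nothing about how the learner reacts to interference. It takes the place of the rate that Khatami et al. assume for learning $\mathbb E\mathbf Y=\mathbf g+\mathcal D(\mathbf u_0)\mathbf m$. Unlike theirs, it concerns a small family of signals and quantifies the failure probability.

For example, take least squares on a fixed $n\times p$ matrix of graph features, with each training Gram matrix dominating a fixed multiple of the full one. Its error is at most a constant times the approximation error plus the norm of a projection of the noise onto at most $p$ dimensions. For sub-Gaussian noise, Condition 2 therefore holds with $\Delta_n$ exponentially small in $b^2$. Above the logarithmic floor, $\delta_g$ is of order $\sqrt{p/n}$ plus the worst root-mean-square approximation error of these signals.

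**Theorem 5.2 (Inference on the whole network).** *Suppose A.1–A.2 and Assumption 5.1 hold, $\|\mathcal H\|_F\ge cF$, and $\rho_2=o(R)$. Then:*

1. $\hat\theta-\theta_0=O_P\big((1+\rho_1)/\sqrt n\big)$ *and* $\hat\alpha-\alpha_0=O_P\big((1+\rho_2)/F\big)$.
2. *If $\rho_1\to0$, then* $\sqrt n(\hat\theta-\theta_0)/\hat{\mathcal V}_{11}^{1/2}\rightsquigarrow\mathcal N(0,1)$.
3. *If $\rho_2\to0$, then $\hat{\mathcal V}$ and $\hat{\mathcal V}^{-1}$ are $O_P(1)$, and*
$$
\hat{\mathcal V}^{-1/2}\begin{pmatrix}\sqrt n(\hat\theta-\theta_0)\\F(\hat\alpha-\alpha_0)\end{pmatrix}\rightsquigarrow\mathcal N(\mathbf 0,\mathcal I_2).
$$

The resulting confidence intervals are $\hat\theta\pm z\hat{\mathcal V}_{11}^{1/2}/\sqrt n$ and $\hat\alpha\pm z\hat{\mathcal V}_{22}^{1/2}/F$, where $z$ is a normal quantile. Part 3 can be used without knowing the learning rates: take the smallest cutoff with $\|\mathcal H\|_F\ge cF$, and $R$ of order $\log\log\log n$.

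We next ask when the bound (2) can be reached. Fix the graphs and the sequences in Assumption 5.1. A procedure may use these, the data, $\hat{\mathbf m}$ and unrestricted access to the learners. Call it *efficient* if
$$
(\sigma_T/\sigma_Y)(\hat{\mathbf u}-\mathbf u_0)\rightsquigarrow\mathcal N(\mathbf 0,\mathcal I_2)
$$
along every sequence of homoskedastic models and learners satisfying A.1–A.2 and Assumption 5.1.

**Theorem 5.3 (Exact condition for efficiency).** *An efficient procedure exists if and only if*
$$
\frac1{F^2}\sum_{k=1}^n\lambda_k^2\,\mathbf 1\Big\{|\lambda_k|>\frac{tF}{n\delta_m\delta_g}\Big\}\longrightarrow0\quad\text{for every }t>0. \tag{4}
$$
*When (4) holds, the estimator of Section 4 is efficient for a suitable cutoff.*

Finally, we find the best rate on any graph, whether or not (4) holds. As is usual in structure-agnostic theory, the nuisance estimates are now given. For fixed vectors $\bar{\mathbf m},\bar{\mathbf g}$, let $\mathbb M(\bar{\mathbf m},\bar{\mathbf g})$ contain the models satisfying A.1–A.2 in which each $v_i$ has a density bounded by $C$, $\|\mathbf m-\bar{\mathbf m}\|\le a$, and $\|\mathbf g-\bar{\mathbf g}\|\le b$. Define
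$$
r_\alpha=\sup_{\bar{\mathbf m},\bar{\mathbf g}}\ \inf\Big\{r:\text{ some }\tilde\alpha\text{ has }\sup_{P\in\mathbb M(\bar{\mathbf m},\bar{\mathbf g})}P(|\tilde\alpha-\alpha_0|>r)\le\tfrac14\Big\},
$$
and define $r_\theta$ likewise.

**Theorem 5.4 (Minimax rates on every graph).** *For every graph with an edge and all $\delta_m,\delta_g\in[n^{-1/2},1]$,*
$$
r_\theta\asymp\frac1{\sqrt n}+\delta_m\delta_g,\qquad r_\alpha\asymp\frac1{F/b+\Lambda},\qquad 
\Lambda=\frac1N\sum_{k\le N^2}|\lambda_k|+\Big(\sum_{k>N^2}\lambda_k^2\Big)^{1/2}.
$$
*The implied constants depend only on $c$ and $C$. For large $n$, the lower bounds also hold over the models and learners of Assumption 5.1.*

Appendix D also shows that, whenever $\|\mathcal H\|_F\ge cF$,
$$
\frac{c^2F}{1+\rho_2}\le\Lambda\le2\min\Big(F,\frac{\|\mathcal A\|_*}{N}\Big). \tag{5}
$$
Since $\|\mathcal A\|_*\le\sqrt nF$ and $b\ge\max(1,\rho_1)$, it follows that $r_\alpha\gtrsim(1+\rho_1)/F$. Hence the rate in Theorem 5.2 is optimal for $\theta_0$, and it is optimal for $\alpha_0$ whenever $\rho_2=O(1+\rho_1)$.

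## 6 Analysis of Network Families

Condition (4) always implies the usual DML product condition $\delta_m\delta_g=o(n^{-1/2})$ of Chernozhukov et al. (2018). Indeed, the eigenvalues of size at most $tF/N$ contribute at most $nt^2F^2/N^2$ to $F^2$, and $t$ is arbitrary. Whether the product condition suffices depends on the graph.

| Network | Efficiency is possible exactly when | Order of $r_\alpha$ |
|---|---|---|
| Bounded degree, no isolated units | $\delta_m\delta_g=o(n^{-1/2})$ | $n^{-1/2}+\delta_m\delta_g$ |
| Erdős–Rényi $G(n,d/n)$, $1\le d=o(n)$ | $\delta_m\delta_g=o(n^{-1/2})$ | $(n^{-1/2}+\delta_m\delta_g)/\sqrt d$ |
| Disjoint cliques of size $d+1$ | $\delta_m\delta_g=o((nd)^{-1/2})$ | $\min\{\delta_g/\sqrt d,\ (nd)^{-1/2}+\delta_m\delta_g\}$ |

**Bounded degree.** Here $\|\mathcal A\|=O(1)$ and $F\asymp\sqrt n$. Apply (4) and (5) with $\mathcal H=\mathcal A$.

**Erdős–Rényi graphs.** The statements hold in probability over the graph. We have $F^2/(nd)\to1$ and $\|\mathbb E\mathcal A\|_F\le d$. Counting closed walks gives $\mathbb E\operatorname{tr}(\mathcal A-\mathbb E\mathcal A)^4\le3nd^2$. By the Hoffman–Wielandt inequality, the ordered spectra of $\mathcal A$ and $\mathcal A-\mathbb E\mathcal A$ are within Euclidean distance $d$. Therefore
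$$
\Big(\sum_{|\lambda_k|>2s}\lambda_k^2\Big)^{1/2}\le2\Big(\sum_k(|\lambda_k|-s)_+^2\Big)^{1/2}\le2d+O_P(\sqrt n\,d/s).
$$
Taking $s=tF/(2N)$ proves (4) when $N=o(\sqrt n)$. Taking $s$ to be a large multiple of $\sqrt d$ and applying (5) gives the rate.

If $d^2\ge3n\log n$, a union bound shows that every pair of units shares a neighbor with probability tending to one. The focal set is then a single unit, while our estimator remains efficient under the usual product condition.

**Cliques.** The eigenvalue $d$ carries at least half of $F^2=nd$, and $\|\mathcal A\|_*\le2n$. Apply (4) and (5) with $\mathcal H=\mathcal A$. Comparing the last two rows shows that average degree alone does not determine what can be learned.

## 7 Conclusions and Broader Impacts

Focal sets are unnecessary in the partially linear network model. Black-box learners can be trained on the network under study, and its spectrum determines when they are accurate enough for efficient inference.

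The results rely on constant effects, a correctly measured graph and independent noise pairs. Efficiency is claimed only under homoskedasticity. The lower bounds use Gaussian noise and unrestricted learning errors at fixed covariates, so additional structure may permit better rates. We have not shown that training on the same network attains the rate of Theorem 5.4 on every graph, and we report no simulations.

For applied work, the main consequence is that a well-connected network can be more informative about peer effects than a sparse one. Any causal interpretation still requires that all confounders be observed.

## A Moment Bounds

Constants implicit in $\lesssim$ depend only on $c$, $C$ and $K$. Under A.1–A.2, the $n^2$ products $v_j\epsilon_i$ are centered and uncorrelated, with variances bounded above and below. Expanding squares gives, for any nonrandom matrix $\mathcal Q$,
$$
\mathbb E\|\mathcal Q\mathbf v\|^2+\mathbb E(\mathbf v^\top\mathcal Q\boldsymbol\epsilon)^2+\operatorname{Var}(\mathbf v^\top\mathcal Q\mathbf v)+\mathbb E\|\mathbf v\circ\mathcal Q\mathbf v\|^2\lesssim\|\mathcal Q\|_F^2. \tag{6}
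$$

**Lemma A.1.** *Let $(y_i,z_i)$ be independent pairs with $\mathbb Ez_i=0$ and $\mathbb E[(1+y_i^2)(1+z_i^4)]\lesssim1$. Let $\mathcal M$ be nonrandom and symmetric, and put $\mathbf w=\mathcal M\mathbf z$. Then*
$$
\mathbb E\sum_iw_i^4+\operatorname{Var}\Big(\sum_iy_iw_i^2\Big)\lesssim\|\mathcal M\|^2\|\mathcal M\|_F^2 .
$$

*Proof.* Put $\nu_k=\sum_i\mathcal M_{ik}^2$, so that $\sum_k\nu_k^2\le\|\mathcal M\|^2\|\mathcal M\|_F^2$. Split $w_k$ into $\mathcal M_{kk}z_k$ and a sum independent of pair $k$. This gives
$$
\mathbb E[(1+y_k^2)w_k^4]\lesssim\nu_k^2,\qquad \mathbb E[y_k^2w_k^2]\lesssim\nu_k,
$$
which proves the fourth-moment bound.

Let $W=\sum_iy_iw_i^2$, and let $W_k$ be its value when pair $k$ is set to zero. Then
$$
W-W_k=y_kw_k^2+2z_kU_k+z_k^2V_k,
$$
where
$$
U_k=\sum_{i\ne k}y_i\mathcal M_{ik}(w_i-\mathcal M_{ik}z_k),\qquad V_k=\sum_{i\ne k}y_i\mathcal M_{ik}^2 .
$$
Both are independent of pair $k$. Minkowski's inequality gives $\mathbb EV_k^2\lesssim\nu_k^2$. Also,
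$$
U_k=(\mathcal M(\mathbf y\circ\mathbf w))_k-\mathcal M_{kk}y_kw_k-z_kV_k .
$$
The Efron–Stein inequality now yields
$$
\operatorname{Var}W\le\sum_k\mathbb E(W-W_k)^2\lesssim\sum_k\nu_k^2+\|\mathcal M\|^2\,\mathbb E\|\mathbf y\circ\mathbf w\|^2\lesssim\|\mathcal M\|^2\|\mathcal M\|_F^2.\qquad\square
$$

## B Proof of Theorem 5.2

Put $\kappa_r=\|\mathcal M_r\|$, so that $\rho_r=\kappa_rab$. Since $cF\le\|\mathcal H\|_F\le\sqrt n\|\mathcal H\|$, we have $\kappa_1\le\kappa_2/c$ and $\rho_1\le\rho_2/c$. Both cases of Condition 3 imply $R=o(b)$. Thus $\kappa_ra=\rho_r/b\to0$, and in particular $\kappa_r\to0$.

Write $\boldsymbol\mu=\mathbf m-\hat{\mathbf m}$, so that $\hat{\mathbf v}=\mathbf v+\boldsymbol\mu$. With probability tending to one, $\|\boldsymbol\mu\|\le a$. Given $(\mathbf v,\boldsymbol\mu)$, the $\epsilon_i$ are independent and centered, with bounded variances. Hence
$$
|\boldsymbol\mu^\top\mathcal M_r\boldsymbol\epsilon|+\|\boldsymbol\mu\circ\mathcal M_r\boldsymbol\epsilon\|=O_P(\kappa_ra). \tag{7}
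$$

### B.1 The oracle score

Let $\psi_{jr}=v_j(\mathcal M_r\boldsymbol\epsilon)_j$, $\mathbf S=\sum_j\boldsymbol\psi_j$ and $\Omega=\operatorname{Cov}(\mathbf S)$. For a unit vector $\mathbf t\in\mathbb R^2$, put $\mathcal M=t_1\mathcal M_1+t_2\mathcal M_2$. Then $\|\mathcal M\|\to0$ and $\|\mathcal M\|_F\le2$. Also,
$$
\|\mathcal M\|_F\ge|t_1|-|t_2|,\qquad \|\mathcal M\|_F\ge|\operatorname{tr}(\mathcal M\mathcal D_2)|\ge c^2|t_2|.
$$
Consequently $\mathbf t^\top\Omega\mathbf t=\sum_{i,j}\mathcal M_{ij}^2\mathbb E[v_j^2\epsilon_i^2]\asymp1$, uniformly in $\mathbf t$.

Given $\mathbf v$, the variable $\mathbf t^\top\mathbf S=\sum_i\epsilon_i(\mathcal M\mathbf v)_i$ is a sum of independent centered terms. Apply Lemma A.1 with $(y_i,z_i)=(\mathbb E[\epsilon_i^2\mid v_i],v_i)$. The conditional variance is $\mathbf t^\top\Omega\mathbf t+o_P(1)$, and the conditional fourth moments sum to $o_P(1)$. Lyapunov's theorem and the Cramér–Wold device, along subsequences on which $\Omega$ converges, give the first assertion in
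$$
\Omega^{-1/2}\mathbf S\rightsquigarrow\mathcal N(\mathbf 0,\mathcal I_2),\qquad \sum_j\boldsymbol\psi_j\boldsymbol\psi_j^\top=\Omega+o_P(1). \tag{8}
$$
The second follows from Lemma A.1 with $(y_i,z_i)=(v_i^2,\epsilon_i)$.

### B.2 The Jacobian

Let $\mathcal J$ be lower triangular with $\mathcal J_{rs}=\mathbb E[\mathbf v^\top\mathcal M_r\mathcal M_s\mathbf v]$ for $r\ge s$. Its entries are bounded, and its diagonal entries are at least $c^3$. We have $\|\mathcal M_r\mathcal M_s\|_F\le\kappa_r\to0$ and $\|\mathcal M_r\boldsymbol\mu\|=o_P(1)$. So (6) gives
$$
\hat{\mathcal J}=\mathcal J+o_P(1),\qquad \hat{\mathcal J}^{-1}=O_P(1),\qquad \|\mathcal M_r\hat{\mathbf v}\|=O_P(1).
$$

Define $\mathcal G_{rs}=\hat{\mathbf v}^\top\mathcal M_r\mathcal D_s\mathbf v$. Because $\mathcal H\mathcal A=\mathcal H^2$, for $r\ge s$ we have
$$
\mathcal G_{rs}-\hat{\mathcal J}_{rs}=-(\mathcal M_r\hat{\mathbf v})^\top\mathcal M_s\boldsymbol\mu=O_P(\kappa_sa).
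$$
Because $\mathcal A$ has zero diagonal, (6) also gives
$$
\mathcal G_{12}=\kappa_1(\mathbf v^\top\mathcal D_2\mathbf v+\boldsymbol\mu^\top\mathcal D_2\mathbf v)=O_P(\kappa_1a).
$$
Therefore
$$
\text{row }r\text{ of }\mathcal G-\hat{\mathcal J}\text{ is }O_P(\kappa_ra). \tag{9}
$$

### B.3 Dependence between training and evaluation

Call $(\mathbf u,\tau)$ *admissible* if $\tau\in\{1,2,4,\dots,\bar\tau\}$, $\mathbf u\in R\tau\mathbb Z^2$ and $\|\mathbf u-\mathbf u_0\|_\infty\le R\tau$. These pairs are nonrandom, and there are at most nine for each $\tau$.

Fix an admissible pair and a fold $k$. Put $\mathbf x=(\mathbf u_0-\mathbf u)/\tau$, $\mathbf f=\mathbf g/\tau+\mathcal D(\mathbf x)\mathbf m$ and $\mathbf h=\mathcal D(\mathbf x)\mathbf v$. Let $\Pi_k$ be the coordinate projection onto $I_k$. For $\mathbf z\in\mathbb R^n$, define
$$
\boldsymbol\gamma_k(\mathbf z)=\tau\{\mathbf f-\mathsf L_k(\mathbf f+\boldsymbol\epsilon/\tau+\mathbf z)\},\qquad \mathbf w_{rk}(\mathbf z)=\Pi_k\mathcal M_r\boldsymbol\gamma_k(\mathbf z).
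$$
The residual computed by the algorithm is
$$
\hat{\mathbf e}_k=\boldsymbol\epsilon+\tau\mathcal D(\mathbf x)\mathbf v+\boldsymbol\gamma_k(\boldsymbol\xi+\mathbf h). \tag{10}
$$
Let $B(\mathbf z)$ be the event that at least one of the following fails at $\mathbf z$:
$$
\|\boldsymbol\gamma_k\|\le\tau b,\qquad \max\{|\mathbf v^\top\mathbf w_{rk}|,\|\mathbf v\circ\mathbf w_{rk}\|\}\le a\|\mathbf w_{rk}\|\quad(r=1,2).
$$

*Without the shift.* For a fixed unit vector $\mathbf w$, Markov's inequality gives
$$
P(\max\{|\mathbf v^\top\mathbf w|,\|\mathbf v\circ\mathbf w\|\}>a)\le\pi_n,\qquad \pi_n\lesssim a^{-2}.
$$
In case 3(b), we may instead take $\pi_n\le4e^{-c'a^2}$ for some $c'>0$. This follows from the sub-Gaussian tail bound for $\mathbf v^\top\mathbf w$ and from Jensen's inequality, which gives $\mathbb Ee^{\|\mathbf v\circ\mathbf w\|^2/C}\le2$.

The vector $\mathbf w_{rk}(\boldsymbol\xi)$ is supported on $I_k$. It depends only on $(\epsilon_i,\xi_i)_{i\notin I_k}$ and the learner's internal randomness, so it is independent of $(v_j)_{j\in I_k}$. Together with Condition 2, this gives $P(B(\boldsymbol\xi))\le\Delta_n+2\pi_n$.

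*With the shift.* For fixed $M$, let $E_M=\{\|\mathcal D_1\mathbf v\|+\|\mathcal D_2\mathbf v\|\le M\}$. Then $P(E_M^c)\lesssim M^{-2}$, and $\|\mathbf h\|\le MR$ on $E_M$.

Condition on everything except $\boldsymbol\xi$, which fixes $\mathbf h$. The likelihood ratio of $\mathcal N(\mathbf h,\mathcal I)$ to $\mathcal N(\mathbf 0,\mathcal I)$ has second moment $e^{\|\mathbf h\|^2}$. Conditional Cauchy–Schwarz, followed by Jensen's inequality, gives
$$
P(B(\boldsymbol\xi+\mathbf h)\cap E_M)\le e^{M^2R^2/2}(\Delta_n+2\pi_n)^{1/2}.
$$
In case 3(a), the right side is at most $(\log n)^{-3/2+o(1)}$. In case 3(b), it is eventually at most $\exp\{-c''\min(a,b)^2\}$ for some $c''>0$. Both are $o(1/\log n)$.

Take a union bound over the $O(\log n)$ admissible pairs and folds. Let $n\to\infty$ and then $M\to\infty$. With probability tending to one, none of the events $B(\boldsymbol\xi+\mathbf h)$ occurs and $\|\boldsymbol\mu\|\le a$. From now on, evaluate $\mathbf w_{rk}$ at $\boldsymbol\xi+\mathbf h$. Since $\|\mathbf w_{rk}\|\le\tau\kappa_rb$, we obtain
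$$
|\hat{\mathbf v}^\top\mathbf w_{rk}|\le2\tau\rho_r,\qquad \|\hat{\mathbf v}\circ\mathbf w_{rk}\|\le2\tau\rho_r, \tag{11}
$$
simultaneously for all admissible pairs, all folds and both values of $r$.

### B.4 Contraction

Substituting (10) in (3) gives
$$
\mathbf U(\mathbf u,\tau)-\mathbf u_0=\hat{\mathcal J}^{-1}(\mathbf S+\boldsymbol\eta),\qquad 
\eta_r=\boldsymbol\mu^\top\mathcal M_r\boldsymbol\epsilon+\tau\big((\mathcal G-\hat{\mathcal J})\mathbf x\big)_r+\sum_k\hat{\mathbf v}^\top\mathbf w_{rk}.
$$
By (7), (9), (11) and $\|\mathbf x\|_\infty\le R=o(b)$, the maximum of $|\eta_r|/(\tau\rho_r)$ over admissible pairs is $O_P(1)$. Hence
$$
\max_{\text{admissible }(\mathbf u,\tau)}\frac{\|\mathbf U(\mathbf u,\tau)-\mathbf u_0\|_\infty}{R\tau}=O_P\Big(\frac{1+\rho_2}R\Big)=o_P(1).
$$

Work on the event that this maximum is at most $1/4$. The initial pair $(\mathbf 0,\bar\tau)$ is admissible because $\|\mathbf u_0\|_\infty\le n^2$. Rounding adds at most $R\tau/4$ to the error, so an admissible pair at level $\tau$ produces one at level $\tau/2$. By induction, the final pair is admissible. Therefore
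$$
\hat{\mathbf u}-\mathbf u_0=\hat{\mathcal J}^{-1}\left\{\mathbf S+\begin{pmatrix}O_P(\rho_1)\\O_P(\rho_2)\end{pmatrix}\right\}. \tag{12}
$$
Since $\hat{\mathcal J}$ is lower triangular, part 1 follows.

### B.5 Variance estimation

At the final update, the vector $(\hat\psi_{jr}-\psi_{jr})_{j\le n}$ equals
$$
\boldsymbol\mu\circ\mathcal M_r\boldsymbol\epsilon+\sum_{s=1}^2x_s\,\hat{\mathbf v}\circ\mathcal M_r\mathcal D_s\mathbf v+\sum_k\hat{\mathbf v}\circ\mathbf w_{rk}.
$$
The first and last terms have norm $O_P(\rho_r)$ by (7) and (11). By (6),
$$
\|\mathbf v\circ\mathcal M_r\mathcal D_s\mathbf v\|=O_P(\kappa_r),\qquad \|\boldsymbol\mu\circ\mathcal M_r\mathcal D_s\mathbf v\|\le\|\boldsymbol\mu\|\,\|\mathcal M_r\mathcal D_s\mathbf v\|=O_P(\kappa_ra).
$$
So the middle term has norm $O_P(R\kappa_ra)=O_P(\rho_r)$.

If $\rho_1\to0$, then (8) and Cauchy–Schwarz give $\hat{\mathcal V}_{11}=\Omega_{11}/\mathcal J_{11}^2+o_P(1)$. If $\rho_2\to0$, they give $\hat{\mathcal V}=\mathcal J^{-1}\Omega\mathcal J^{-\top}+o_P(1)$. Combining these with (8) and (12) proves parts 2 and 3. $\square$

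## C Proof of Theorem 5.3

### C.1 Sufficiency

Under (4), choose $t_n\to0$ so slowly that (4) also holds with $t=t_n$. Take $\lambda=t_nF/N$. Then $\rho_2\le t_n\to0$ and $\|\mathcal M_2-\mathcal D_2\|_F\to0$, so Theorem 5.2 applies.

Under homoskedasticity, $\Omega_{rs}=\sigma_T^2\sigma_Y^2\operatorname{tr}(\mathcal M_r\mathcal M_s)$, and $\mathcal J_{rs}=\sigma_T^2\operatorname{tr}(\mathcal M_r\mathcal M_s)$ for $r\ge s$. These traces converge to $\mathbf 1\{r=s\}$. Efficiency follows from (8) and (12).

### C.2 Hiding part of the spectrum

The next lemma constructs confounding that conceals the sign of the effect on a chosen set of eigenvectors.

**Lemma C.1.** *Fix $\mathbf u\in\mathbb R^2$, $\eta>0$ and $\mathbb K\subseteq\{1,\dots,n\}$. Put $\beta_k=u_1/\sqrt n+u_2\lambda_k/F$ and $s=\sum_{k\in\mathbb K}|\beta_k|$. Let $\mathbf v,\boldsymbol\epsilon$ be independent standard Gaussian vectors. There are two centered Gaussian priors on $(\mathbf m,\mathbf g)$, one for each of $\mathbf u_0=\pm\mathbf u$, under which $\operatorname{Cov}(\mathbf m)\preceq\mathcal I$ and*
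$$
\mathbb E\|\mathbf m\|^2\le\eta^2a^2,\qquad 
\mathbb E\|\mathbf g\|^2\le4\|\mathbf u\|^2+\frac{4s^2}{\eta^2a^2},\qquad 
\|\operatorname{Cov}(\mathbf g)\|\le4\|\mathbf u\|^2+\frac{4s\|\mathbf u\|}{\eta^2a^2}.
$$
*The resulting mixture laws $P_\pm$ of $(\mathbf T,\mathbf Y)$ satisfy*
$$
\mathrm{KL}(P_+\|P_-)=2\sum_{k\notin\mathbb K}\beta_k^2 .
$$

*Proof.* Remove from $\mathbb K$ any indices with $\beta_k=0$. For $k\in\mathbb K$, let $p_k=\min\{1,\eta^2a^2|\beta_k|/s\}$. With independent standard normal $Z_k$, set
$$
\mathbf m=\sum_{k\in\mathbb K}\sqrt{p_k}\,Z_k\mathbf q_k,\qquad 
\mathbf g=\mp\sum_{k\in\mathbb K}\beta_k\frac{1+p_k}{\sqrt{p_k}}Z_k\mathbf q_k .
$$
For $k\in\mathbb K$, the variance of $\mathbf q_k^\top\mathbf g$ is at most $4\beta_k^2/p_k\le4\beta_k^2+4s|\beta_k|/(\eta a)^2$. Since $\sum_k\beta_k^2=\|\mathbf u\|^2$, the moment bounds follow.

In the eigenbasis, the coordinate pairs $(\tilde T_k,\tilde Y_k)$ are independent. For $k\in\mathbb K$,
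$$
\tilde T_k=\tilde v_k+\sqrt{p_k}Z_k,\qquad \tilde Y_k=\pm\beta_k(\tilde v_k-Z_k/\sqrt{p_k})+\tilde\epsilon_k .
$$
These are centered, jointly Gaussian and uncorrelated, so their law does not depend on the sign. For $k\notin\mathbb K$, $\tilde T_k$ is standard normal and $\tilde Y_k\mid\tilde T_k\sim\mathcal N(\pm\beta_k\tilde T_k,1)$. This coordinate contributes $2\beta_k^2$ to the divergence. $\square$

Now suppose $\hat{\mathbf m}=\mathbf 0$ and $\mathsf L_k\equiv\mathbf 0$. Such learners reveal nothing about the model. Conditions 1 and 2 of Assumption 5.1 hold with failure probability zero whenever
$$
\|\mathbf m\|\le a,\qquad \|\mathbf g\|\le b/2,\qquad R(\|\mathcal D_1\mathbf m\|+\|\mathcal D_2\mathbf m\|)\le b/2. \tag{13}
$$
Under the priors of Lemma C.1, the last inequality has probability tending to one, because $\mathbb E\|\mathcal D_r\mathbf m\|^2\le1$ and $R=o(b)$.

### C.3 Necessity

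Suppose (4) fails. Then there are $t\in(0,1]$, $w>0$ and a subsequence on which $\mathbb K=\{k:|\lambda_k|>tF/N\}$ satisfies $\sum_{\mathbb K}\lambda_k^2\ge wF^2$. By the definition of $\mathbb K$, we also have $\sum_{\mathbb K}|\lambda_k|\le NF/t$.

Apply Lemma C.1 with $\eta=1/2$, $\mathbf u=(0,h)$ and $h=t/20$. Then $s\le N/20$, and
$$
\mathbb E\|\mathbf m\|^2\le a^2/4,\qquad \mathbb E\|\mathbf g\|^2\le b^2/20,\qquad \|\operatorname{Cov}(\mathbf g)\|=O(1+b/a)=o(b^2).
$$
A centered Gaussian vector $\mathbf z$ satisfies $\operatorname{Var}\|\mathbf z\|^2\le2\|\operatorname{Cov}(\mathbf z)\|\,\mathbb E\|\mathbf z\|^2$. Since $a,b\to\infty$, Chebyshev's inequality shows that (13) has prior probability tending to one.

An efficient procedure converges along every sequence of these models satisfying (13). It therefore converges uniformly over them in the bounded-Lipschitz metric. Averaging over the priors gives $\hat u_2\rightsquigarrow\mathcal N(\pm h,1)$ under $P_\pm$. Data processing and weak lower semicontinuity of relative entropy now imply
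$$
2h^2=\mathrm{KL}\big(\mathcal N(h,1)\|\mathcal N(-h,1)\big)\le\liminf\mathrm{KL}(P_+\|P_-)\le2h^2(1-w),
$$
a contradiction. $\square$

## D Proof of Theorem 5.4

Write $\Lambda=\Lambda_1+\Lambda_2$ for the two terms in its definition, and put $\Gamma=F/b+\Lambda$.

### D.1 Lower bounds

Take $\bar{\mathbf m}=\bar{\mathbf g}=\mathbf 0$ and $\eta=1/10$. Apply Lemma C.1 with each of the following choices.

| $\mathbf u$ | $\mathbb K$ | Values of the target |
|---|---|---|
| $(\eta^2,0)$ | $\varnothing$ | $\theta_0=\pm\eta^2/\sqrt n$ |
| $(\eta^2N/\sqrt n,0)$ | all indices | $\theta_0=\pm\eta^2\delta_m\delta_g$ |
| $(0,\eta^2F/\Gamma)$ | $\{k\le N^2\}$ | $\alpha_0=\pm\eta^2/\Gamma$ |

In every row, $\|\mathbf u\|\le\eta^2b$, $s\le\eta^2N$ and $\sum_{k\notin\mathbb K}\beta_k^2\le\eta^4$. Markov's inequality gives prior probabilities
$$
P(\|\mathbf m\|>a)\le0.01,\qquad P(\|\mathbf g\|>b/2)\le16(\eta^4+\eta^2)<0.17 .
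$$
Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le0.01$.

Suppose an estimator's error were smaller than the magnitude in the last column with probability at least $3/4$, throughout the class. Its sign would test $P_+$ against $P_-$ with total error at most $2(0.25+0.18)=0.86$. But every test has total error at least $0.99$. This proves the lower bounds.

Requiring the last inequality in (13) adds only $o(1)$ to the total error. The bounds therefore also hold under Assumption 5.1 for large $n$.

### D.2 Upper bounds

In this subsection, $O_P$ means bounded in probability uniformly over all sample sizes, graphs, given vectors and models in the class.

**The estimator.** Let $\mathcal B_1=\mathcal I/(\sqrt n+N)$ and
$$
\mathcal B_2=\sum_{k\le N^2}\frac{\operatorname{sign}\lambda_k}{N}\mathbf q_k\mathbf q_k^\top+\sum_{k>N^2}\frac{\lambda_k}{\Lambda}\mathbf q_k\mathbf q_k^\top .
$$
For $k>N^2$, we have $|\lambda_k|\le N\Lambda_1/\lfloor N^2\rfloor\le2\Lambda/N$. Consequently,
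$$
\|\mathcal B_r\|_F\le2,\quad \|\mathcal B_r\|\le\frac2N,\quad \mathcal B_2\mathcal A\succeq0,\quad \operatorname{tr}(\mathcal B_2\mathcal A)=\Lambda_1+\frac{\Lambda_2^2}\Lambda\ge\frac\Lambda2. \tag{14}
$$

Put $\hat{\mathbf v}=\mathbf T-\bar{\mathbf m}=\mathbf v+\boldsymbol\mu$, where $\boldsymbol\mu$ is now nonrandom. Let $\mathcal P$ project onto $\operatorname{span}(\mathbf T,\mathcal A\mathbf T)$, and define the seminorm
$$
Q(\mathbf e)=\|\mathcal P\mathbf e\|/b+|\hat{\mathbf v}^\top\mathcal B_1\mathbf e|+|\hat{\mathbf v}^\top\mathcal B_2\mathbf e|.
$$
Let $\tilde{\mathbf u}=(\sqrt n\,\tilde\theta,F\tilde\alpha)$ be the least-norm minimizer of $Q(\mathbf Y-\bar{\mathbf g}-\mathcal D(\mathbf u)\mathbf T)$. Write $\mathbf x=\tilde{\mathbf u}-\mathbf u_0$.

At $\mathbf u_0$ the residual is $\boldsymbol\epsilon+\boldsymbol\gamma$, with $\boldsymbol\gamma=\mathbf g-\bar{\mathbf g}$. We have $\|\boldsymbol\gamma\|\le b$ and $\mathbb E\|\mathcal P\boldsymbol\epsilon\|^2\lesssim1$. By (6), (14) and $a,b\ge1$, each of the four terms in $(\mathbf v+\boldsymbol\mu)^\top\mathcal B_r(\boldsymbol\epsilon+\boldsymbol\gamma)$ has bounded second moment. The triangle inequality gives
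$$
Q(\mathcal D(\mathbf x)\mathbf T)\le2Q(\boldsymbol\epsilon+\boldsymbol\gamma)=O_P(1). \tag{15}
$$
In particular, $\|\mathcal D(\mathbf x)\mathbf T\|=O_P(b)$.

**A first bound.** We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent variables have densities bounded by $C$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2C$. Thus $P(|\mathbf q_k^\top\mathbf T|<t)\le3Ct$ for all $t>0$.

Let $\mathbf z_k=(n^{-1/2},\lambda_k/F)^\top$, so that $\sum_k\mathbf z_k\mathbf z_k^\top=\mathcal I_2$. By Markov's inequality, with probability at least $1-12Ct$,
$$
\sum_k\|\mathbf z_k\|^2\,\mathbf 1\{|\mathbf q_k^\top\mathbf T|<t\}\le\tfrac12 .
$$
On that event, every $\mathbf y\in\mathbb R^2$ satisfies
$$
\|\mathcal D(\mathbf y)\mathbf T\|^2=\sum_k(\mathbf y^\top\mathbf z_k)^2(\mathbf q_k^\top\mathbf T)^2\ge t^2\|\mathbf y\|^2/2 .
$$
Therefore
$$
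\|\mathbf x\|=O_P(b). \tag{16}
$$
By (6), $\|\mathcal D(\mathbf x)\mathbf v\|=O_P(b)$. Subtracting from $\mathcal D(\mathbf x)\mathbf T$ gives $\|\mathcal D(\mathbf x)\mathbf m\|=O_P(b)$ as well.

**The refined bound.** Let $\Sigma=\operatorname{Cov}(\mathbf v)$, which is diagonal. Decompose
$$
\begin{aligned}
\hat{\mathbf v}^\top\mathcal B_r\mathcal D(\mathbf x)\mathbf T-\operatorname{tr}(\mathcal B_r\mathcal D(\mathbf x)\Sigma)
={}&\boldsymbol\mu^\top\mathcal B_r\mathcal D(\mathbf x)\mathbf T+\mathbf v^\top\mathcal B_r\mathcal D(\mathbf x)\mathbf m\\
&+\sum_{s=1}^2x_s\{\mathbf v^\top\mathcal B_r\mathcal D_s\mathbf v-\operatorname{tr}(\mathcal B_r\mathcal D_s\Sigma)\}.
\end{aligned}
$$
The first term on the right is $O_P(ab/N)=O_P(1)$. For the second, $\mathcal D(\mathbf x)\mathbf m$ lies in the fixed space $\operatorname{span}(\mathbf m,\mathcal A\mathbf m)$. The projection of $\mathcal B_r\mathbf v$ onto that space is $O_P(1/N)$, so this term is $O_P(b/N)$. The third is also $O_P(b/N)$, by (6), (16) and $\|\mathcal B_r\mathcal D_s\|_F\le2/N$. Together with (15), these bounds give
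$$
(\tilde\theta-\theta_0)\operatorname{tr}(\mathcal B_r\Sigma)+(\tilde\alpha-\alpha_0)\operatorname{tr}(\mathcal B_r\mathcal A\Sigma)=O_P(1). \tag{17}
$$

For $r=1$, the identity $\operatorname{tr}(\mathcal A\Sigma)=0$ yields $\tilde\theta-\theta_0=O_P((\sqrt n+N)/n)$, the claimed rate.

For $r=2$, (14) gives $|\operatorname{tr}(\mathcal B_2\Sigma)|\lesssim\min(\sqrt n,n/N)$, so the first term in (17) is $O_P(1)$. It also gives $\operatorname{tr}(\mathcal B_2\mathcal A\Sigma)\ge c\Lambda/2$. Hence $\Lambda|\tilde\alpha-\alpha_0|=O_P(1)$. By (16), $(F/b)|\tilde\alpha-\alpha_0|=O_P(1)$ too. Adding the two bounds proves $\tilde\alpha-\alpha_0=O_P(1/\Gamma)$. $\square$

### D.3 Proof of (5)

Split the eigenvalues at index $N^2$ and use $\Lambda_2\le F$. This gives
$$
c^2F^2\le\|\mathcal H\|_F^2\le\|\mathcal H\|N\Lambda_1+F\Lambda_2\le(1+\rho_2)F\Lambda .
$$
For the upper bound, Cauchy–Schwarz gives $\Lambda_1\le F$, and clearly $\Lambda_1\le\|\mathcal A\|_*/N$. For $k>N^2$ we have $|\lambda_k|\le\|\mathcal A\|_*/N^2$, so $\Lambda_2\le\|\mathcal A\|_*/N$ as well. $\square$
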